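# Approximation schemes for the parental parsimony problem on binary phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parental parsimony problem (PPS) asks for a most parsimonious tree inside a phylogenetic network when several lineages may share a branch, as they do under allopolyploidy or incomplete lineage sorting. The known exact algorithms for networks of bounded level or treewidth handle one character and are exponential in its number of states. We prove that this dependence is unavoidable, because the PPS is NP-hard already at level one. Our main result is that local search nevertheless gives a polynomial-time approximation scheme on networks of any fixed level, for any number of states and any reticulation depth. For whole alignments we give an approximation scheme on networks of bounded treewidth with a bounded number of lineages per branch. In the softwired case this improves the known factor $\ell+1$ for level-$\ell$ networks to $1+\varepsilon$. Finally, unless P = NP, the first scheme extends neither to bounded treewidth nor to alignments.

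## 1. Introduction

Maximum parsimony explains molecular data by as few changes as possible. Let $\Gamma$ be a set of $n\ge 3$ *taxa* and let $S_p=\{0,\dots,p\}$ be a set of *states*. A *character* is a map $C:\Gamma\to S_p$. An *alignment* is a list of $m$ characters, without gaps, and it assigns a sequence $\sigma(x)\in S_p^m$ to each taxon $x$. If $T$ is a rooted tree with leaf set $\Gamma$ and $\sigma'$ extends $\sigma$ to $V(T)$, then

$$\operatorname{score}(T,\sigma')=\sum_{(u,v)\in E(T)}d_H(\sigma'(u),\sigma'(v)),$$

where $d_H$ is the Hamming distance. For a given tree, an optimal extension can be found in polynomial time [10, 18].

If the history of the taxa is a network $N$, then the tree has to be chosen as well. The *softwired parsimony problem* (SPS) minimizes over the trees displayed by $N$. The *parental parsimony problem* (PPS) of van Iersel, Jones and Scornavacca [13] minimizes over the larger set of parentally displayed trees, in which several lineages may run through one branch. Both problems are NP-hard for one binary character on binary, tree-child networks [9, 13]. Frohn [11] proposes an algorithm with a stated factor of two for the PPS on binary, tree-child networks with reticulation depth one and a fixed number of states. That article asks about deeper networks, alignments and other metrics. These questions are our starting point, but our proofs do not use its results.

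The usual way around the hardness is to bound the level or the treewidth of $N$. This solves the SPS for one character with any number of states [9, 19], but it leaves two gaps.

First, the corresponding algorithms for the PPS are exponential in the number of states [13, 19]. Döcker, Linz and Wicke [7] show that every displayed tree approximates the SPS on a level-$\ell$ network within factor $\ell+1$, and that the analogous statement fails for the PPS. We know of no earlier constant-factor approximation for the PPS with unrestricted states, even at level one.

Second, if one tree has to explain a whole alignment, then the SPS is NP-hard at level one [14]. Kelk et al. [14] asked how well this problem can be approximated, and the best answer we know of is the factor $\ell+1$ of [7].

We close both gaps with polynomial-time approximation schemes (PTAS). To treat the two models together we allow at most $h$ lineages per vertex, so that $h=1$ is the SPS and $h=n$ is the PPS. Table 1 shows the resulting classification.

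| Input | Bounded level | Bounded treewidth |
|---|---|---|
| one character, $h$ fixed | polynomial | polynomial |
| one character, $h$ arbitrary | **PTAS** (Theorem 1), NP-hard (Proposition 3) | no PTAS (Proposition 4) |
| alignment, $h$ fixed | **PTAS** (Theorem 2), NP-hard for $h=1$ [14] | **PTAS** (Theorem 2) |
| alignment, $h$ arbitrary | no PTAS (Proposition 5) | no PTAS (Proposition 5) |

*Table 1: Approximability of parsimony on binary networks. The entries "no PTAS" assume P ≠ NP.*

The main tool is an exchange property (Proposition 2). It decomposes the difference between any two solutions, with a small loss, into feasible moves that change only a constant number of states at each vertex. Comparing a local optimum with a global one by summing over moves is familiar from metric labeling [6]. The difficulty here is that all states compete for the capacity of every vertex, and no capacity may be exceeded even by one.

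Section 2 contains preliminaries. Section 3 proves the exchange property and the main theorem. Section 4 treats alignments, Section 5 proves the hardness results, and Section 6 lists open problems.

## 2. Preliminaries

A *binary phylogenetic network* $N$ of $\Gamma$ is a directed acyclic graph without parallel edges that has leaf set $\Gamma$ and a single root $\rho$, of out-degree two. Each leaf has one parent. Every other non-root vertex either has one parent and two children, or is a *reticulation* with two parents and one child.

The network is *tree-child* if every non-leaf has a child that is not a reticulation. Its *reticulation depth* is the largest number of reticulations on a directed path. Its *level* is the largest number of reticulations in a block (biconnected component), where a reticulation belongs to the block that contains its two incoming edges. A network of level $\ell$ has treewidth at most $\ell+1$.

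The vertices of the tree $\mathrm{MUL}(N)$ are the directed paths of $N$ that start in $\rho$, and the children of a path are its extensions by one edge [12]. We call a path ending in $v$ a *copy* of $v$. Choose one copy of each taxon, take these copies with all their ancestors, and suppress the vertices that have a single child. The resulting tree is *parentally displayed* by $N$. The *multiplicity* of the choice is the largest number of copies of one vertex that are present before suppression.

**Problem 1 ($h$-PPS).** Given $N$, an alignment and an integer $1\le h\le n$, find a parentally displayed tree $T$ of multiplicity at most $h$ and an extension $\sigma'$ that minimize $\operatorname{score}(T,\sigma')$.

We write OPT for the minimum. Multiplicity one yields exactly the displayed trees, and the multiplicity never exceeds $n$. If $N$ has reticulation depth $r$, then the multiplicity never exceeds $2^r$ either. For a single character we assume $p<n$, since states that do not occur at a taxon are not needed.

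Define *capacities* by

$$\kappa(\rho)=1,\qquad \kappa(v)=\min\Big\{h,\sum_{(u,v)\in E(N)}\kappa(u)\Big\}.$$

Thus $\kappa(v)$ is the number of copies of $v$, truncated at $h$, and $\kappa(u)\le\kappa(v)$ for every edge $(u,v)$.

An *unfolding* is a subtree of $\mathrm{MUL}(N)$ that contains exactly $\kappa(v)$ copies of every vertex $v$. It is *labelled* if its vertices carry sequences and, for each taxon $x$, some copy of $x$ carries $\sigma(x)$. Its cost is the sum of $d_H$ over its edges.

**Lemma 1.** *Solutions to the $h$-PPS and labelled unfoldings can be converted into each other in polynomial time, without increasing the cost and without introducing new labels.*

*Proof.* Given a labelled unfolding, keep one correctly labelled copy of each taxon together with its ancestors. By the triangle inequality, suppressing vertices does not increase the cost.

Conversely, restore the suppressed vertices of a solution and give each the label of the next unsuppressed vertex below it. Then process the non-root vertices $v$ of $N$ in topological order. The present copies of the parents of $v$ have $\sum_u\kappa(u)\ge\kappa(v)$ extensions to $v$. Hence we can add copies of $v$ until there are $\kappa(v)$. Each added copy receives the label of its parent. ∎

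A *lineage function* is a map $\lambda:V(N)\to2^{S_p}$. A state is *gained* at $v\neq\rho$ if it lies in $\lambda(v)$ but in no set $\lambda(u)$ of a parent $u$ of $v$. Let $w_\lambda(v)$ be the number of gains at $v$, and let $W(\lambda)=\sum_{v\ne\rho}w_\lambda(v)$. The next statement is a version of the lineage formulation in [13] with fixed capacities.

**Proposition 1.** *For a single character $C$,*

$$\mathrm{OPT}=\min\{W(\lambda):\ |\lambda(v)|\le\kappa(v)\ \ \forall v\in V(N),\quad C(x)\in\lambda(x)\ \ \forall x\in\Gamma\}.$$

*Solutions can be converted in both directions in polynomial time without increasing the cost.*

*Proof.* Given a labelled unfolding, let $\lambda(v)$ be the set of labels on the copies of $v$. Distinct gains correspond to distinct edges on which the label changes.

Conversely, given $\lambda$, we build an unfolding in topological order such that every state of $\lambda(v)$ labels a copy of $v$. This is trivial at the root. At $v\neq\rho$, for each state of $\lambda(v)$ that is not gained, extend a parent copy with that label and keep the label. Extend further parent copies until $v$ has $\kappa(v)$ copies. Label $w_\lambda(v)$ of these by the gained states, and let the others inherit their labels. The total cost is at most $W(\lambda)$, and Lemma 1 completes the proof. ∎

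**Lemma 2.** *Let $N$ have fixed treewidth $t$, and let each vertex have a list of at most $d\geq 2$ labels. A sum of terms, one for each vertex and depending only on the labels of that vertex and its parents, can be minimized with $O(|V(N)|)\cdot d^{O(t)}$ operations and term evaluations.*

*Proof.* Compute a tree decomposition of width $t$ [4], and add to each bag the parents of its vertices. The result is a tree decomposition of width at most $3t+2$ in which the arguments of each term share a bag. Standard dynamic programming applies [3]. ∎

With $d\le(p+2)^h$, Proposition 1 and Lemma 2 give the first row of Table 1.

## 3. An approximation scheme for the parental parsimony problem on binary phylogenetic networks of bounded level

We solve a slight generalization of the problem in Proposition 1.

**Problem 2 (capacitated lineage problem).** Let $N$ be a directed acyclic graph with one root and in-degrees at most two. We are given capacities $\kappa$ that do not decrease along edges, and sets $Q(v)\subseteq S_p$ with $|Q(v)|\le\kappa(v)$. Call $\lambda$ *feasible* if $Q(v)\subseteq\lambda(v)$ and $|\lambda(v)|\le\kappa(v)$ for all $v$. Find a feasible $\lambda$ that minimizes $W(\lambda)$.

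Level and Lemma 2 apply to these graphs unchanged. On trees with constant capacity, Problem 2 is the $(k,l)$-PPS, which is considered in [11] for constant $p$ and $l$. It is closely related to the parsimony problem for polymorphic characters of Bonet et al. [5]. On a path it is offline paging [2]: the set $\lambda(v)$ is a cache, and a gain is the loading of a page.

The *$K$-neighbourhood* of $\lambda$ consists of the feasible $\lambda'$ with $|\lambda'(v)\,\triangle\,\lambda(v)|\le K$ for all $v$. A neighbour may differ from $\lambda$ at every vertex, and in different states at different vertices.

### 3.1. An exchange property of lineage functions

Let $V$ and $S$ be finite sets and let $I\subseteq V$ with $|I|\le3$. For $X:V\to2^S$, the *pattern* of a state $s$ is the vector in $\{0,1\}^I$ that records for which $v\in I$ we have $s\in X(v)$. A *local cost* on $I$ is a function

$$c(X)=\sum_{s\in S}\varphi_s(X),$$

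where $\varphi_s(X)\in[0,1]$ depends only on the pattern of $s$ and is zero if that pattern is constant. For example, $w_X(v)$ is a local cost on the set formed by $v$ and its parents.

**Proposition 2.** *For every $\eta\in(0,1/3]$ there is an integer $K=2^{O(1/\eta)}$ with the following property. Let $A,B:V\to2^S$ satisfy $|A(v)|\le|B(v)|$ for all $v$. Then there are functions $M:V\to2^S$ with coefficients $\alpha_M>0$ such that*

1. *every $M$ satisfies, for all $v$,*
$$A(v)\cap B(v)\subseteq M(v),\qquad |M(v)|\le|B(v)|,\qquad |M(v)\,\triangle\,B(v)|\le K;$$
2. *every local cost $c$, on any set $I$, satisfies*
$$\sum_M\alpha_M\big(c(M)-c(B)\big)\le c(A)-c(B)+20\eta\,|\Delta|,$$
*where $\Delta$ is the set of states whose pattern on $I$ is non-constant in $A$ or in $B$.*

The idea is to let a small random sample of states switch from $B$ to $A$. A slight bias towards deletions makes the switch respect the sizes with high probability. The right sampling rate depends on $|A(v)\,\triangle\,B(v)|$, so we use a separate move for each order of magnitude of this number.

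*Proof.* Choose $K_0=O(\eta^{-3})$, $K_0\ge1$, such that

$$\sqrt2\,(\mu+2)\,e^{-\eta^2\mu/18}\le\eta\qquad\text{for all }\mu\ge K_0,\tag{1}$$

and put $K=\lceil2K_0e^{1/\eta}\rceil+1$. Write $D(v)=A(v)\,\triangle\,B(v)$.

Draw $\theta$ uniformly from $[0,1)$. Put $a_0=1$ and $a_j=e^{(j-1+\theta)/\eta}$ for $j\ge1$. The *scale* of $v$ is the number of indices $j\ge1$ with $K_0a_j\le|D(v)|$. Scales are bounded independently of $\theta$, and all sums over $j$ run up to such a bound.

Let $M_0=\tilde M_0$ equal $A$ on the vertices of scale zero and $B$ elsewhere. It satisfies statement 1, because scale zero implies $|D(v)|<K$.

For $j\ge1$, let the sample $R_j$ contain each state with probability $1/a_j$, and declare each state *blocked* with probability $\eta$. Given $\theta$, all these choices are independent. If $v$ has scale $j$, obtain $\tilde M_j(v)$ from $B(v)$ by

- deleting the sampled states of $B(v)\setminus A(v)$, and
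- adding the sampled states of $A(v)\setminus B(v)$ that are not blocked.

At all other vertices let $\tilde M_j(v)=B(v)$.

For $v$ of scale $j\geq 1$, put $Z(v)=|R_j\cap D(v)|$, and call $v$ *bad* if $|\tilde M_j(v)|>|B(v)|$ or $Z(v)>K$. Let $M_j$ equal $B$ at the bad vertices and $\tilde M_j$ elsewhere. Then $M_j$ satisfies statement 1.

Define $\alpha_M=\mathbb E\sum_ja_j\mathbf 1[M_j=M]$, and discard the functions with coefficient zero. The left-hand side of statement 2 is then $\mathbb E\sum_ja_j(c(M_j)-c(B))$.

**Claim 1.** *Fix $\theta$. If $v$ has scale $j\ge1$, then $\mathbb E\big[Z(v)\mathbf 1[v\text{ bad}]\ \big|\ s\in R_j\big]\le\eta$ for every state $s$.*

Let $\mu=\mathbb E Z(v)=|D(v)|/a_j$, so that $K_0\le\mu<K_0e^{1/\eta}$. The variable $Y=|B(v)|-|\tilde M_j(v)|$ is a signed sum of independent indicator variables, and its variance is at most $\mu$. Since $|B(v)\setminus A(v)|\ge|A(v)\setminus B(v)|$,

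$$\mathbb EY=\frac{|B(v)\setminus A(v)|-(1-\eta)|A(v)\setminus B(v)|}{a_j}\ge\frac{\eta\mu}2 .$$

Forcing $s$ into the sample changes each of $Y$ and $Z(v)$ by at most one. The inequalities of Bernstein and Chernoff therefore give

$$\Pr[v\text{ bad}\mid s\in R_j]\le\Pr[Y\le0]+\Pr[Z(v)>2\mu]\le e^{-\eta^2\mu/9}+e^{-\mu/3}\le2e^{-\eta^2\mu/9}.$$

Moreover, $\mathbb E[Z(v)^2\mid s\in R_j]\le\mathbb E(Z(v)+1)^2\le(\mu+2)^2$. Claim 1 follows from the Cauchy–Schwarz inequality and (1).

Now fix a local cost $c$ on $I$. Call a state *split* if it lies in $D(u)\cap D(v)$ for two vertices $u,v\in I$ of different scales. Let $P$ be the set of split states. It depends only on $\theta$.

**Claim 2.** $\mathbb E|P|\le3\eta|\Delta|$.

Consider $u,v\in I$ with $0<|D(u)|\le|D(v)|$. Their scales differ only if some number $j-1+\theta$ falls into a fixed interval of length $\eta\ln(|D(v)|/|D(u)|)$. The probability of this event is at most that length. In expectation, the pair thus contributes at most

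$$\eta\,|D(u)|\ln\frac{|D(v)|}{|D(u)|}\le\eta\big(|D(v)|-|D(u)|\big)\le\eta|\Delta|$$

split states. There are at most three pairs, which proves Claim 2.

**Claim 3.** *For fixed $\theta$,* $\ \sum_ja_j\,\mathbb E[c(\tilde M_j)-c(B)]\le c(A)-c(B)+\eta|\Delta|+4|P|$.

For each state $s$ put

$$e_s=\sum_ja_j\,\mathbb E[\varphi_s(\tilde M_j)-\varphi_s(B)]-\big(\varphi_s(A)-\varphi_s(B)\big).$$

*Case 1: $s$ is split.* At most three indices $j$ can alter its pattern, each with probability at most $1/a_j$. Hence $e_s\le4$.

*Case 2: $s$ is not split.* All $v\in I$ with $s\in D(v)$ have the same scale $j$, and only $\tilde M_j$ can alter the pattern of $s$. If there is no such vertex, or if $j=0$, then $e_s=0$. Otherwise the pattern of $s$ in $\tilde M_j$ is its pattern in $A$ with probability $(1-\eta)/a_j$, its pattern in $A\cap B$ with probability $\eta/a_j$, and its pattern in $B$ with the remaining probability. Hence

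$$e_s=\eta\big(\varphi_s(A\cap B)-\varphi_s(A)\big).$$

This is at most $\eta$, and it is zero if $s\notin\Delta$. Summing over $s$ proves Claim 3.

**Claim 4.** *For fixed $\theta$,* $\ \sum_ja_j\,\mathbb E[c(M_j)-c(\tilde M_j)]\le3\eta(|\Delta|+|P|)$.

Let $j\ge1$. We first show that $c(M_j)=c(\tilde M_j)$ whenever $R_j$ is disjoint from $\Delta\cup P$. If $Z(v)=0$ for all $v\in I$ of scale $j$, then both functions equal $B$ on $I$. Otherwise some sampled state lies in $D(v)$ for a vertex $v\in I$ of scale $j$. This state is not in $\Delta$, so it lies in $D(u)$ for all $u\in I$. It is not split, so all vertices of $I$ have scale $j$.

Since no sampled state is in $\Delta$, all vertices of $I$ now undergo the same additions and deletions and have the same value of $Z$. Hence none of them is bad or all of them are. In both cases, every sampled state has a constant pattern in $M_j$ and in $\tilde M_j$, and every other state keeps its pattern from $B$. The two costs are therefore equal.

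For an arbitrary sample, $c(M_j)-c(\tilde M_j)$ is at most the sum of $Z(v)$ over the bad vertices $v\in I$ of scale $j$. Consequently,

$$c(M_j)-c(\tilde M_j)\le\sum_{s\in\Delta\cup P}\ \sum_{v\in I\text{ of scale }j}\mathbf 1[s\in R_j]\;Z(v)\,\mathbf 1[v\text{ bad}].$$

By Claim 1, each summand has expectation at most $\eta/a_j$. Multiplying by $a_j$ and summing over $j$ proves Claim 4.

Finally, add Claims 3 and 4 and average over $\theta$. Since $3\eta\le1$, the error is at most $4\eta|\Delta|+5\,\mathbb E|P|$. By Claim 2 this is at most $19\eta|\Delta|$. ∎

### 3.2. A local search algorithm for networks of bounded level

The error in Proposition 2 counts all differences between neighbouring sets, whereas $W$ counts only gains. We use the level to relate the two.

Call $\lambda$ *monotone* if $|\lambda(u)|\le|\lambda(v)|$ for every edge $(u,v)$. For $v\ne\rho$, let $\operatorname{var}_\lambda(v)$ be the number of states with a non-constant pattern on $v$ and its parents.

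**Lemma 3.** *Every feasible lineage function can be made monotone in polynomial time, keeping it feasible and without increasing $W$. If $\lambda$ is monotone and $N$ has level $\ell$, then*

$$\sum_{v\ne\rho}\operatorname{var}_\lambda(v)\le(3\ell+2)\,W(\lambda).$$

*Proof.* Process the vertices $v$ in topological order. While $|\lambda(v)|<|\lambda(u)|$ for a parent $u$, add a state of $\lambda(u)\setminus\lambda(v)$ to $\lambda(v)$. This creates no gain, and it preserves feasibility because $\kappa(u)\le\kappa(v)$.

Now let $\lambda$ be monotone. If $v$ has a single parent $u$, then $|\lambda(u)\setminus\lambda(v)|\le|\lambda(v)\setminus\lambda(u)|$. Hence $\operatorname{var}_\lambda(v)\le2w_\lambda(v)$.

Every block $\beta$ has a unique source $\rho_\beta$, and its other vertices have all their parents in $\beta$. Let $W_\beta$ be the number of gains at these other vertices. Then $\sum_\beta W_\beta=W(\lambda)$. Let $U_\beta=\bigcup_{v\in\beta}\lambda(v)$. Each state of $U_\beta\setminus\lambda(\rho_\beta)$ is gained at a non-source vertex of $\beta$, so $|U_\beta|\le|\lambda(\rho_\beta)|+W_\beta$. By monotonicity,

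$$|U_\beta\setminus\lambda(v)|\le W_\beta\qquad\text{for all }v\in\beta.\tag{2}$$

Thus each of the at most $\ell$ reticulations $v$ of $\beta$ has $\operatorname{var}_\lambda(v)\le3W_\beta$. Summing over all vertices proves the bound. ∎

> **Algorithm 1:** local search for the capacitated lineage problem
>
> **Input:** an instance of level $\ell$ and a number $\varepsilon\in(0,1]$
>
> 1. Put $\eta=\varepsilon/(120(3\ell+2))$, take $K$ from Proposition 2, and set $\lambda\leftarrow Q$.
> 2. Make $\lambda$ monotone by Lemma 3.
> 3. Use Lemma 2 to find $\lambda'$ in the $K$-neighbourhood of $\lambda$ with $W(\lambda')$ minimum.
> 4. If $W(\lambda')<W(\lambda)$, set $\lambda\leftarrow\lambda'$ and go to line 2. Otherwise return $\lambda$.

**Theorem 1.** *For fixed $\ell$ and $\varepsilon\in(0,1]$, Algorithm 1 is a deterministic polynomial-time $(1+\varepsilon)$-approximation for Problem 2 on graphs of level $\ell$. In particular, the $h$-PPS for one character on binary level-$\ell$ networks can be approximated within $1+\varepsilon$ in time*

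$$|V(N)|^{O(1)}\cdot n^{2^{O((\ell+1)/\varepsilon)}},$$

*for every $h$, every number of states and every reticulation depth.*

*Proof.* Initially $W(\lambda)\le\sum_v|Q(v)|$, which is $n$ for the $h$-PPS. Every iteration but the last decreases this integer. In line 3 each vertex has at most $(p+2)^K$ candidate sets, and the treewidth is at most $\ell+1$. The running time follows from Lemma 2.

Let $B$ be the output, and let $A$ be an optimal solution. By Lemma 3 we may assume that both are monotone. To apply Proposition 2, we introduce an ordered list of dummy states that contribute nothing to any cost. Let $B^+(v)$ consist of $B(v)$ and the first $\max\{0,|A(v)|-|B(v)|\}$ dummies. Then

$$|A(v)|\le|B^+(v)|=\max\{|A(v)|,|B(v)|\}\le\kappa(v).$$

Apply Proposition 2 to $A$ and $B^+$, and delete the dummies from each resulting function $M$. What remains contains $A(v)\cap B(v)\supseteq Q(v)$, respects the capacities, and differs from $B$ in at most $K$ states per vertex. It therefore lies in the $K$-neighbourhood of $B$, and so $W(M)\ge W(B)$.

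For $v\ne\rho$, let $I$ consist of $v$ and its parents. Across $I$, the number $|A(\cdot)|-|B(\cdot)|$ varies by at most $\operatorname{var}_A(v)+\operatorname{var}_B(v)$. At most that many dummies have a non-constant pattern. Hence $|\Delta|\le2(\operatorname{var}_A(v)+\operatorname{var}_B(v))$.

We sum statement 2 of Proposition 2 over the local costs $w(v)$ and use Lemma 3:

$$0\le\sum_M\alpha_M\big(W(M)-W(B)\big)\le W(A)-W(B)+40\eta(3\ell+2)\big(W(A)+W(B)\big).$$

As $40\eta(3\ell+2)=\varepsilon/3$, we conclude that

$$W(B)\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,W(A)\le(1+\varepsilon)\,W(A).$$

For the $h$-PPS, Proposition 1 converts $B$ into a tree and an extension. ∎

We also obtain a parental counterpart of the approximation in [7], with an exponent that does not depend on the level.

**Corollary 1.** *For fixed $\varepsilon>0$, there is a polynomial-time algorithm that approximates the $h$-PPS for one character within $(1+\varepsilon)(\ell+1)$ on every binary network, where $\ell$ is the level of the input.*

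*Proof.* Delete one incoming edge of each reticulation, keep the capacities of $N$, and apply Theorem 1 to the resulting tree. The feasible functions are the same as in $N$, and their cost in $N$ is at most their cost in the tree.

Let $\lambda$ be monotone and optimal for $N$. In the tree, a reticulation $v$ of a block $\beta$ with retained parent $u$ costs $|\lambda(v)\setminus\lambda(u)|$, which is at most $W_\beta$ by (2). The costs of the other vertices do not change. Hence $\lambda$ costs at most $(\ell+1)\mathrm{OPT}$ in the tree. ∎

## 4. An approximation scheme for alignments on binary phylogenetic networks of bounded treewidth

For an alignment there are exponentially many possible ancestral sequences. We restrict them with the technique that Wang, Jiang and Lawler [21] developed for a given tree. Lemma 4 and the idea of its proof are theirs. We include the proof because we need one candidate set that works for all trees simultaneously.

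**Lemma 4.** *For fixed $q\ge1$, one can compute in polynomial time a set $\Sigma$ of $O(n^{2^q})$ sequences with the following property. Every binary tree with leaf set $\Gamma$ has an extension with values in $\Sigma$ whose score is at most $1+3/q$ times the minimum score of that tree.*

*Proof.* For each tree with at most $2^q$ vertices and each assignment of input sequences to its leaves, compute one optimal extension [18]. Let $\Sigma$ consist of the input sequences and all sequences used in these extensions.

Let $T$ be a binary tree with an optimal extension $\sigma'$ of score $z$. From each internal vertex $v$, walk down to a leaf $x(v)$ by choosing children uniformly at random. An edge whose head lies $i$ levels below $v$ is used with probability $2^{-i}$. Thus the expected number of walks through any edge is less than one. By the triangle inequality, some choice of walks satisfies

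$$\sum_vd_H\big(\sigma'(v),\sigma(x(v))\big)\le z.$$

For some residue modulo $q$, the vertices whose depth has that residue contribute at most $z/q$ to this sum. Relabel each such vertex $v$ by $\sigma(x(v))$. Since degrees are at most three, the score grows by at most $3z/q$.

The other internal vertices form components with fewer than $2^{q-1}$ vertices each. A component together with its neighbours is a tree with at most $2^q$ vertices whose leaves carry input sequences. Replacing the labels of each component by the stored optimal extension does not increase the score. ∎

**Theorem 2.** *For fixed $h$, $t$ and $\varepsilon>0$, the $h$-PPS for an arbitrary alignment on binary networks of treewidth at most $t$ can be approximated within $1+\varepsilon$ in polynomial time. In particular, on these networks there is a PTAS for the SPS with an alignment, and there is a PTAS for the PPS with an alignment if the reticulation depth is bounded.*

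*Proof.* Take $\Sigma$ from Lemma 4 with $q=\lceil3/\varepsilon\rceil$. Applying Lemmas 4 and 1 to an optimal tree shows that some unfolding with labels in $\Sigma$ costs at most $(1+\varepsilon)\mathrm{OPT}$. It remains to find a cheapest such unfolding.

Assign to each vertex $v$ a tuple in $\Sigma^{\kappa(v)}$, where the tuple of a taxon $x$ must contain $\sigma(x)$. For $v\ne\rho$, consider the injections from the positions of its tuple into the disjoint union of the positions of its parents' tuples. Let the term of $v$ be the minimum, over these injections, of the total distance between matched entries.

A choice of tuples and injections describes a labelled unfolding, because an injection specifies which parent copy each copy of $v$ extends. Every unfolding with labels in $\Sigma$ arises in this way. Hence Lemma 2 finds a cheapest one, with $d\le|\Sigma|^h$, and Lemma 1 turns it into a solution. The two special cases are $h=1$ and $h=\min\{n,2^r\}$ for reticulation depth $r$. ∎

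The proof uses only the triangle inequality and Sankoff's algorithm [18]. Theorem 2 therefore remains valid if each character has its own metric on $S_p$ in place of the Hamming distance.

## 5. Limits of approximation on binary, tree-child phylogenetic networks

In this section $h=n$. All three reductions start with a *doubling chain* of length $r$. It has vertices $t_i,u_i,v_i$ and edges $(t_i,u_i),(t_i,v_i),(u_i,v_i)$ for $i=1,\dots,r$, as well as edges $(v_i,t_{i+1})$ for $i<r$. Each $u_i$ has an additional leaf as a child, and $\rho=t_1$. The rest of the network is attached below $v_r$. The chain is tree-child and has level one, and $v_r$ has $2^r$ copies.

First we show that Theorem 1 cannot be made exact. A related hardness result for polymorphic characters on trees is in [5].

**Proposition 3.** *The PPS for one character on binary, tree-child, level-1 networks is NP-hard. It is also W[2]-hard with respect to the number of reticulations.*

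*Proof.* We reduce from Hitting Set, which is NP-hard and W[2]-hard in the solution size [8]. Let $F_1,\dots,F_g$ be non-empty sets, let $\tau$ be the minimum size of a hitting set, and let $k\ge2$ be the target size. Put $r=\lceil\log_2k\rceil$ and $b=2^r$. The states are the elements, a new state $0$, and $b-1$ *private* states for each $j$.

Take a doubling chain of length $r$ whose leaves have state $0$. Below it attach a binary tree with pendant caterpillars $G_1,\dots,G_g$ in place of its leaves. From top to bottom, the leaves of $G_j$ carry the private states of $j$, the same private states again, and the elements of $F_j$. All vertices below the chain have capacity $b$. Put $z=\sum_j(b-2+|F_j|)$. We show that $\mathrm{OPT}\le z+k$ if and only if $\tau\le k$.

Suppose that $\tau\le k$. Gain a minimum hitting set at $v_r$ and keep it down to the caterpillars. On the spine of $G_j$, keep one of its elements from $F_j$ together with the private states. Gain the other elements of $F_j$ at their leaves. The cost is $z+\tau$.

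Conversely, let $\lambda$ be feasible. Count a state at the root as one more gain, so that there are at most $W(\lambda)+1$ gains. State $0$ is gained at least once. Let $Y$ be the set of elements gained outside the caterpillars.

Let $y_j$ be the spine vertex of $G_j$ at which the second run of private states begins. Suppose that $f$ private states of $j$ are missing from $\lambda(y_j)$. Each of them is gained below $y_j$ and also elsewhere, so the private states of $j$ account for at least $b-1+f$ gains. The set $\lambda(y_j)$ contains at most $1+f$ elements, so at least $|F_j|-1-f$ elements are gained in $G_j$. If $F_j\cap Y=\emptyset$, then all elements of $F_j$ are gained in $G_j$. Altogether,

$$W(\lambda)\ge z+|Y|+|\{j:F_j\cap Y=\emptyset\}|\ge z+\tau.\qquad∎$$

Since the optimum is an integer of size at most $n$, Proposition 3 also excludes a fully polynomial scheme unless P = NP. Next we show that the level in Theorem 1 cannot be replaced by the treewidth.

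**Proposition 4.** *There is a constant $t$ such that, unless P = NP, the PPS for one character has no PTAS on binary, tree-child networks of treewidth at most $t$.*

*Proof.* Unless P = NP, Max Cut has no PTAS on graphs $G$ of maximum degree three [1]. We assume that $G$ has no isolated vertices. Let $b$ be the smallest power of two that exceeds $|V(G)|$. The state set $S$ has size $2b$. It consists of $V(G)$ and of filler states, two of which we call $f$ and $f'$. Put $J=2b+4|E(G)|$.

*Construction.* Start with a doubling chain of length $\log_2b$ whose leaves have state $f$. Below it attach a binary tree that branches into a left half with four directed paths $L_1,\dots,L_4$ and a right half with four directed paths $R_1,\dots,R_4$. We call these paths *tracks*, and we extend them step by step. To *test* a state $s$ on two tracks, append a vertex to each of them and make these two vertices the parents of a new reticulation, whose child is a leaf with state $s$.

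For each edge $e=\{y,z\}$ of $G$ in turn, add the following three parts.

1. A *segment* of $J$ rounds. Each round tests every state on every pair $L_i,R_j$.
2. A *gadget* for $(y,z)$. Append a vertex to each of $L_1$ and $R_1$, and branch off a new left track and a new right track from them. These receive $J$ rounds. Each round tests every state on the two new tracks, and it appends a vertex with a leaf of state $y$ to the left track and a vertex with a leaf of state $z$ to the right track. The two tracks end in leaves with states $y$ and $z$, respectively.
3. A gadget for $(z,y)$, which branches off $L_2$ and $R_2$ in the same way.

Finally, end each $L_i$ in a leaf with state $f$ and each $R_i$ in a leaf with state $f'$.

The network is binary and tree-child, and all track vertices have capacity $b$. At any time of the construction only a constant number of vertices can still receive new neighbours. Hence the treewidth is bounded by a constant. We claim that

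$$\mathrm{OPT}=2b-1+4|E(G)|-2\operatorname{maxcut}(G).\tag{3}$$

*Upper bound.* Extend one side of a maximum cut by fillers to a set $X$ of size $b$ with $f\in X$ and $f'\notin X$. Use $\{f\}$ on the chain, $X$ on the left half and $S\setminus X$ on the right half. This costs $2b-1$.

The gadget for $(y,z)$ costs nothing if $y\in X$ and $z\notin X$. Otherwise it costs two, since one swap at its start suffices. We swap $y$ with $z$ if both are misplaced, and we swap the misplaced state with a filler if only one is. Thus a cut edge costs two and an uncut edge costs four.

*Lower bound.* Let $\lambda$ be feasible with $W(\lambda)<J$. In every segment and every gadget, select a round in which no gain occurs. Its *entry sets* are the values of $\lambda$ at the vertices that immediately precede the round on its tracks.

The entry sets of a tested pair cover $S$ and have size at most $b$, so they are complementary. Hence, in the segment of $e$, all left entry sets equal a set $X_e$ of size $b$, and all right entry sets equal $S\setminus X_e$. Similarly, the gadget for $(y,z)$ has entry sets $X'$ and $S\setminus X'$ with $|X'|=b$, $y\in X'$ and $z\notin X'$.

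Let $\gamma$ be the number of edges $e$ whose endpoints are separated by $X_e$. Let $\iota$ be the number of vertices of $G$ that lie in some but not all of the sets $X_e$. We count gains on three disjoint sets of vertices.

- At least $2b-1$ gains occur at or above the entry vertices of the selected round in the first segment.
- For consecutive edges $e$ and $e'$, the tracks $L_3,R_3,L_4,R_4$ have at least $2|X_e\,\triangle\,X_{e'}|$ gains between the two selected entries. This gives at least $2\iota$ gains in total.
- Consider the gadget for $(y,z)$. Unless $y\in X_e$ and $z\notin X_e$, we have $X'\ne X_e$. Then both the left path and the right path from the selected entry of the segment to that of the gadget contain a gain. Without their first vertices, these paths are disjoint for different gadgets. This gives at least $4|E(G)|-2\gamma$ gains.

Now place each vertex of $G$ according to the majority of the sets $X_e$ of its incident edges. As degrees are at most three, each of the $\iota$ inconsistent vertices disagrees with at most one of these sets. The resulting cut has size $\gamma^*\ge\gamma-\iota$, and therefore

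$$W(\lambda)\ge2b-1+4|E(G)|-2\gamma^*.$$

This proves (3), and the cut is found from $\lambda$ in polynomial time. Since $\mathrm{OPT}=O(|E(G)|)$ and $\operatorname{maxcut}(G)\ge|E(G)|/2$, a PTAS for the PPS would give a PTAS for Max Cut. ∎

Lastly, Theorems 1 and 2 cannot be combined into a scheme for alignments with arbitrary $h$.

**Proposition 5.** *Unless P = NP, the PPS for an alignment of binary characters has no PTAS on binary, tree-child, level-1 networks.*

*Proof.* Unless P = NP, there is no PTAS for finding a most parsimonious tree, among all trees, for given binary sequences. This is the Steiner tree problem in the Hamming metric [20, 22].

Given sequences for taxa $x_1,\dots,x_g$, attach any binary tree on these taxa below a doubling chain of length $g$. Give all leaves of the chain the sequence of $x_1$. Restricting a solution to $x_1,\dots,x_g$ does not increase its score. It therefore suffices to show that the score of an optimal unrestricted tree can be attained.

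Root such a tree on the edge leading to $x_1$, and let $T'$ be the other subtree of the root. Each triangle of the chain offers two routes. Let $x_1$ and the leaves of the chain always take the route through $u_i$. Let every other taxon use the edge $(t_1,v_1)$, and then choose its next routes according to its sequence of left and right turns in $T'$. The resulting tree consists of $T'$ and a subtree whose leaves all carry $\sigma(x_1)$. It has the optimal score. ∎

## 6. Conclusion and future research

We have decided, for each case in Table 1, whether network parsimony admits an approximation scheme. For one character, bounded level suffices, however many states and lineages there are. For alignments, bounded treewidth suffices if the number of lineages per vertex is bounded. Level and treewidth thus behave differently for the approximation of the PPS, although both give exact algorithms when the number of states is fixed.

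The exponents of both schemes are large, and we make no claim about their practical performance. Algorithm 1 can be run with any small $K$, so it could supply upper bounds for a branch-and-bound method such as the one in [11]. It is open whether a radius $K$ polynomial in $1/\varepsilon$ suffices, and whether there is a scheme whose exponent does not depend on $\varepsilon$. We also leave open whether the cases in Propositions 4 and 5 have constant-factor approximations.
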